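# A phase transition for market-clearing prices in random combinatorial auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when item prices can clear a large sparse random auction with single-minded bidders, up to a vanishing loss per item. For any law of bundle sizes and offers with finite moments, the replica-symmetric revenue is shown to lie between the optimal revenue and its linear programming relaxation. Clearing prices exist if belief propagation converges, and do not exist if the optimal replica-symmetric solution is unstable. For exponential offers, with Poissonian bundle size or fixed size at least three, this gives the whole phase diagram. For constant offers and Poissonian bundles, the phase boundary of Galla et al. is a sharp threshold for clearing along its entire length. It is the only threshold when there are at least 0.56 items per bidder. When items are very scarce, a further clearing phase with half-integer prices lies inside the region predicted to be glassy.

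---

Most markets are run by prices. Suppose each item carries a price, every buyer receives what he prefers at these prices, and no item of positive price is left over. Then the allocation is optimal, and the prices prove it. With indivisible goods, such a *competitive equilibrium* is guaranteed when the goods are substitutes [2], and in continuum economies with many copies of each good [3]. Combinatorial auctions (CA) are used where neither condition holds, because items are unique and buyers want bundles. An equilibrium then exists exactly when the linear programming (LP) relaxation of winner determination is tight [4]. Three bidders suffice to make it fail, but this says little about a large market, where a few local conflicts are harmless.

Galla, Leone, Marsili, Sellitto, Weigt and Zecchina [1] studied sparse random CA by the cavity method. They predicted a line beyond which belief propagation (BP) stops converging and replica symmetry (RS) breaks. They also asked how message passing compares with branch-and-bound and integer programming.

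In this paper we first relate the existence of approximate equilibria to the cavity equations, for general random CA. We then prove that in the constant-price ensemble of [1] such equilibria disappear exactly at the predicted line, and that LP-based branch-and-bound needs exponential time just beyond it. We also find that equilibria reappear far beyond the line when items are scarce.

That convergence of a local recursion makes a packing problem easy is well understood [5–7]. For random set packing, the breakdown of RS was related to the failure of leaf removal in [8]. For random covering problems, a coincidence of the LP and RS thresholds was found by statistical physics methods in [9]. Our task is the converse implication: to prove that *no* prices work. This uses an interpolation bound. The standard bounds [10], and the recent proofs of the Mézard–Parisi formula that rely on them [11], assume a positivity property which the constraint "sell each item at most once" does not have in general. We therefore prove the bound we need.

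There are $M$ items, and bidder $i$ offers $\nu_i$ for the bundle $A_i$. The optimal revenue $R$ is the maximum of $\sum_i\nu_ix_i$ over $x_i\in\{0,1\}$, subject to $\sum_{i:a\in A_i}x_i\le1$ for every item $a$. Let $V\ge R$ be the maximum over $x_i\in[0,1]$. Given an allocation $\mathbf x$ and prices $\pi_a\ge0$, write $\pi(A)=\sum_{a\in A}\pi_a$. The total *regret* of bidders and seller is

$$
D=\sum_i\Big[(\nu_i-\pi(A_i))_+-x_i(\nu_i-\pi(A_i))\Big]+\sum_{a\text{ unsold}}\pi_a .
$$

It vanishes exactly at a competitive equilibrium. Since $D=\sum_i(\nu_i-\pi(A_i))_++\sum_a\pi_a-\sum_i\nu_ix_i$, LP duality gives

$$
\min_{\mathbf x,\pi}D=V-R. \tag{1}
$$

**The Model —** The number of bidders is Poissonian with mean $M/\alpha$. Each draws a bundle size $\ell$ and an offer $\nu\ge0$ from a fixed joint law with finite moments of all orders, and picks $\ell$ independent uniform items. Empty bundles have $\nu=0$. We write $\langle\cdot\rangle=\alpha^{-1}\mathbb E[\cdot]$, so that an item is wanted by $\lambda=\langle\ell\rangle$ bidders on average.

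Adding a bid changes $R$ and $V$ by at most its offer. Both therefore have variance $O(M)$. For the same reason, fixing the number of bidders as in [1], or discarding the $O(1)$ bids that repeat an item, changes them by $o(M)$.

We say that the market **clears** if $\mathbb E(V-R)=o(M)$. It **has a gap** if $V-R\ge cM$ with high probability (w.h.p.) for some $c>0$. By (1), every choice of allocation and prices then leaves an extensive regret.

The neighbourhood of an item in the factor graph converges to a random tree. Each item has Poisson$(\lambda)$ child bids. Each bid has the law of $(\ell,\nu)$ biased by $\ell$, and has $\ell-1$ child items.

We often use Mecke's formula. It says that the expected sum of a function over the points of a Poisson process is obtained by adding one independent point and multiplying by the intensity.

**The cavity approach —** At zero temperature the BP equations of [1] read

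$$
u_a=\max\Big(0,\ \max_i\Big(\nu_i-\sum_{b\in A_i\setminus a}u_b\Big)\Big), \tag{2}
$$

where $i$ runs over the child bids of $a$. Let $Q$ be a distribution function on $[0,\infty)$. Let $U,U',U_1,U_2,\dots$ be independent samples from it, and put $S_j=U_1+\dots+U_j$. Equation (2) acts on laws by

$$
TQ=e^{-\Lambda},\qquad \Lambda(s)=\big\langle\ell\,\mathbf 1\{\nu-S_{\ell-1}>s\}\big\rangle .
$$

Thus $\Lambda(s)=\lambda\,\mathbb P(H>s)$, where $H=(\nu-S_{\ell-1})_+$ under the size-biased law. At a fixed point, $U$ is the maximum of Poisson$(\lambda)$ copies of $H$, an empty maximum being zero.

Put $\varphi(x)=1-x+x\ln x$. The RS functional and the RS revenue are

$$
\mathcal P(Q)=\langle(\nu-S_\ell)_+\rangle+\int_0^\infty\varphi(Q(s))\,ds,\qquad \mathcal P^*=\inf_Q\mathcal P(Q).
$$

Call a fixed point **unstable** if

$$
\Big\langle\ell(\ell-1)\int f(s)\,f(\nu-S_{\ell-2}-s)\,ds\Big\rangle>\int\frac{f(s)^2}{Q(s)}\,ds \tag{3}
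$$

for some nonnegative $f\in L^2$ of one of the following two types.

- The function $f$ vanishes outside an interval contained in the support of $H$.
- Both $\nu$ and $H$ take values in a lattice $\sigma\mathbb Z$, and $f$ is a finite combination of indicators of lattice cells whose endpoints lie in the support of $H$.

This is a zero-temperature form of the de Almeida–Thouless condition [12].

**Theorem 1.**

*(a) The infimum $\mathcal P^*$ is attained, every minimizer is a fixed point of $T$, and*

$$
\limsup_{M\to\infty}\frac{\mathbb ER}{M}\ \le\ \mathcal P^*\ \le\ \liminf_{M\to\infty}\frac{\mathbb EV}{M}. \tag{4}
$$

*(b) If the iterates of $T$ started from $U\equiv0$ converge, then the fixed point is unique and the market clears.*

*(c) If some minimizer of $\mathcal P$ is unstable, then the market has a gap.*

In particular, a market can clear only if the RS revenue is exact. We prove the first inequality of (4) and part (c) in the next section, and the rest here.

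*Minimizers.* Since $\varphi(x)\ge(1-x)^2/2$, a minimizing sequence is tight. Fatou's lemma then gives a minimizer $Q$. On replacing $Q$ by $(1-\varepsilon)Q+\varepsilon TQ$, the first term of $\mathcal P$ changes by $\varepsilon\int\Lambda\,(TQ-Q)+O(\varepsilon^2)$. By convexity, the second increases by at most $\varepsilon\int(\varphi(TQ)-\varphi(Q))$. The unique minimum of $x\mapsto\varphi(x)+\Lambda x$ is at $e^{-\Lambda}$. Hence $\mathcal P$ would decrease unless $Q=TQ$.

*The second inequality of (4).* Adding independent uniform variables on $[0,\varepsilon]$ to the nonempty offers changes $\mathcal P^*$ and $\mathbb EV/M$ by at most $\varepsilon/\alpha$. We may thus assume that these offers have a density. A minimizer $Q$ is then continuous on $(0,\infty)$.

We follow Aldous's construction [13]. By Kolmogorov's theorem, the infinite tree carries a solution of (2) whose values on the boundary of any explored part are independent samples from $Q$. Say that a bid $i$ at the root $a$ wins if $\nu_i-\sum_{b\in A_i\setminus a}u_b$ is positive and exceeds the same quantity for every other bid at $a$. At most one bid wins.

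Let $x_i^{(j)}$ be the probability that $i$ wins, given the neighbourhood of $i$ of depth $j$. This is the probability that $\nu_i$ exceeds the sum of the messages entering $i$ from all its items, computed from independent boundary values of law $Q$. It does not depend on which item of $A_i$ is the root. By martingale convergence, the load $\sum_{i:a\in A_i}x_i^{(j)}$ has a limit at most one.

On a finite instance, use the same local rule, with value zero where the neighbourhood is not a tree. Divide each value by the largest load on its bundle whenever this load exceeds one. The result is feasible for the LP. Letting $M\to\infty$ and then $j\to\infty$, dominated convergence gives

$$
\liminf\frac{\mathbb EV}{M}\ge\langle\nu\,\mathbf 1\{\nu>S_\ell\}\rangle
=\langle(\nu-S_\ell)_+\rangle+\int u\,\Lambda(u)\,dQ(u).
$$

Since $\Lambda=-\ln Q$, we have $\int_s^\infty\Lambda\,dQ=\varphi(Q(s))$ for $s>0$. The right side is therefore $\mathcal P(Q)$.

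*Part (b).* The argument is of the type used in [5–7]. Let $u_a^{(j)}$ result from $j$ steps of (2) with zero boundary values. On the tree, $u^{(2j)}\le u^{(2j+1)}\le u^{(1)}$, and every fixed point lies stochastically between even and odd iterates. Convergence thus gives uniqueness, and also $\mathbb E(u^{(2j+1)}-u^{(2j)})\to0$.

Allow item capacities in $[0,1]$. Suppose the depth-$j$ neighbourhood of $a$ is a tree whose other items have capacity one. We claim that the slope of $V$ in the capacity of $a$ is at least $u_a^{(j)}$ for even $j$, and at most $u_a^{(j)}$ for odd $j$.

For $j=0$ this is monotonicity. For the induction step, fix the loads $x_i$ of the bids at $a$ and optimize over the other bids. The load $x_i$ lowers the capacity of each $b\in A_i\setminus a$ to $1-x_i$. The resulting value therefore has slope in $x_i$ at least ($j$ even) or at most ($j$ odd) $\nu_i-\sum_bu_b^{(j-1)}$. Extra capacity at $a$ can be given to the best bid or left unused. Lost capacity can be taken from any loaded bids. This proves the claim, and the same proof applies to unit increments of $R$.

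Consequently, adding one random item with its bids, or one random bid, changes $V-R$ by $o(1)$ in expectation. Now delete the last item, with its bids, from the market on $M+1$ items. The mean number of bids of size $\ell\ge1$ that remain is $(M/(M+1))^{\ell-1}$ times that in the market on $M$ items. The latter market is thus obtained by adding a Poisson number of bids with bounded mean. So successive values of $\mathbb E(V-R)$ differ by $o(1)$, which proves (b).

**Breaking of replica symmetry —** An *outside offer* consists of a random interval $[h^-,h^+]\subset[0,\infty)$ with finite moments, drawn as part of the instance, and a fair coin which selects one endpoint $h$. Fix $y>0$. For a function $X$ of the instance and the coins, put

$$
[X]=y^{-1}\,\mathbb E\ln\mathbb E_{\rm coins}\,e^{yX}.
$$

This operation is monotone, and additive over independent variables.

**Lemma 1.** *Let $U,U_1,U_2,\dots$ be independent maxima of Poisson$(\lambda)$ outside offers, and let $h$ be a further outside offer. Then*

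$$
\limsup\frac{\mathbb ER}{M}\le\alpha^{-1}[\max(\nu,S_\ell)]+[U]-\lambda[\max(U,h)]. \tag{5}
$$

The idea is that a Poissonian item is the union of two independent halves, and that the cost of joining two halves is a positive semidefinite kernel. Such kernels drive the interpolation in [14]. The auxiliary items below provide a form of stochastic stability [15].

*Proof.* By truncation, assume that all offers, including outside ones, are at most $B$.

Give each bidder $\ell$ *slots*. Regard an item as a finite list of entries, each a slot or an outside offer. An outcome selects bidders and outside offers so that every item has at most one selected entry. A slot counts as selected when its owner is. Let $X$ be the largest total offer of an outcome. Adding one entry changes $X$ by at most $B$. A *private item* consists of one slot and Poisson$(\lambda)$ outside offers.

Fix $\varepsilon>0$ and integers $L,n$, and put $M'=\lfloor(1-\varepsilon)M\rfloor$. Give the slots independent uniform labels in $\{1,\dots,M\}$. For $0\le m\le M'$, define market $m$ as follows.

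- For each $j\le m$, the slots with label $j$ form an item.
- Each slot with label in $(m,M']$ has its own private item.
- The remaining slots are *spare*.

We also add auxiliary items. A *half of kind $\theta$* is an item with Poisson$(\lambda/2)$ independent entries. Each entry is a uniform spare slot with probability $\theta$, and an outside offer otherwise. Add Poisson$(n)$ halves of each kind $\theta\in\{0,1/L,\dots,1\}$, and Poisson$(n)$ private items on uniform spare slots.

Let $F_m$ be $[X]$ in market $m$. The auxiliary items change it by $O(1)$ as $M\to\infty$. Without them, market $M'$ is a relaxation of the auction, and in market $0$ the bidders do not interact. Hence

$$
F_{M'}\ge\mathbb ER-O(1),\qquad F_0\le M\alpha^{-1}[\max(\nu,S_\ell)]+O(1). \tag{6}
$$

To compare markets $m-1$ and $m$, take the base market in which label $m$ is also spare. Up to $o(1)$ in total variation, uniformly in $m$, the slots of label $m$ are Poisson$(\lambda)$ independent uniform spare slots of the base market. To the same accuracy, the auxiliary items may be drawn from the enlarged spare set. All these items change $X$ by an amount bounded in $L^2$, so the approximations cost $o(1)$.

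Let $\psi(\theta)$ be the increment of $[X]$ on adding to the base market an item with Poisson$(\lambda)$ entries of kind $\theta$. Let $\chi$ be the increment for one private item on a uniform spare slot.

One extra auxiliary item changes the law of the base market by $O(n^{-1/2})$ in total variation. Hence the increments due to auxiliary items add up, with an error of that order. In particular,

$$
F_m-F_{m-1}=\psi(1)-\lambda\chi+O(n^{-1/2})+o(1). \tag{7}
$$

We show that $\psi$ is nearly concave. For a half $a$, let $d_a\in[0,B]$ be the loss in $X$ when none of its entries may be selected. Merging distinct halves $a,b$ into one item forces one of them to be unused, and so replaces $X$ by $X-\min(d_a,d_b)$. For a given instance, the loss in $y^{-1}\ln\mathbb E_{\rm coins}e^{yX}$ is

$$
\Gamma(a,b)=-y^{-1}\ln\Big(1-\tilde{\mathbb E}\min\big(1-e^{-yd_a},\,1-e^{-yd_b}\big)\Big),
$$

where $\tilde{\mathbb E}$ is the coin average tilted by $e^{yX}$. The kernel $\min$ is positive semidefinite. So are its averages and their entrywise powers. Expanding the logarithm shows that $\Gamma$ is positive semidefinite. Its entries lie in $[0,B]$.

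Let $\gamma(\theta,\theta')$ be the mean of $\Gamma$ for two extra halves of kinds $\theta,\theta'$. Up to $O(n^{-1/2})$, it is also the mean for two distinct halves of these kinds already present. Apply positivity to the difference of the uniform probability vectors on the halves of the two kinds. The diagonal contributes $O(1/n)$, and so

$$
\gamma(\theta,\theta)+\gamma(\theta',\theta')-2\gamma(\theta,\theta')\ge-O(n^{-1/2}).
$$

Up to the same error, $\psi((\theta+\theta')/2)$ equals the sum of the increments of the two halves, minus $\gamma(\theta,\theta')$. The second differences of $\psi$ on the grid are therefore at most $O(n^{-1/2})$. Differentiating the Poisson weights shows that $|\psi''|=O(\lambda^2B)$. It follows that

$$
\psi(1)\le\psi(0)+\psi'(0)+O(L^{-1}+L^2n^{-1/2}).
$$

Here $\psi(0)=[U]$ and $\psi'(0)=\lambda(\chi-[\max(U,h)])$. Insert this in (7), sum over $m$ and use (6). Letting $M\to\infty$, $n\to\infty$, $L\to\infty$ and $\varepsilon\to0$, in this order, gives (5). ∎

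Let $Q$ be a minimizer, and take $h^-=h^+$ with the law of $H$. Then $U$ has law $Q$, and the right side of (5) is

$$
\langle(\nu-S_\ell)_+\rangle+\int(1-Q)-\int\Lambda Q=\mathcal P^*.
$$

This completes part (a).

*Part (c).* Let $\rho$ be a law of intervals, possibly degenerate, whose randomly chosen endpoint has the law of $H$. Draw the interval of each outside offer from $\rho$. With probability $1-\delta$, toss its coin as part of the instance, so that the interval collapses to a point. As $y\to0$, the right side of (5) is $\mathcal P^*+y\,\Delta/2+O(y^2)$, where

$$
\Delta=\alpha^{-1}v(W)+v(U)-\lambda\,v(\max(U,h)),\qquad W=\max(\nu,S_\ell).
$$

Here $v$ is the expected variance over the remaining coins. By (4), it suffices to make $\Delta$ negative.

Let $\partial_i$ be half the difference between the two values of coin $i$. In the Fourier–Walsh expansion, a term involving $k$ coins contributes to $v$ with probability $1-(1-\delta)^k$. Hence

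$$
v(X)=\delta\,\mathbb E\sum_i(\partial_iX)^2-\delta^2\,\mathbb E\sum_{i<j}(\partial_i\partial_jX)^2+O(\delta^3).
$$

We have $W=S_{\ell-1}+\max(U_\ell,(\nu-S_{\ell-1})_+)$. So the terms of $\alpha^{-1}v(W)$ whose coins belong to a single item cancel the terms of $\lambda v(\max(U,h))$ whose coins all belong to $U$. By Mecke's formula, the remaining first-order terms cancel too. The same formula at second order leaves

$$
\Delta=\frac{\delta^2\lambda^2}{2}\Big(\mathbb E\big(\partial\partial'\max(U,h,h')\big)^2-\big\langle\ell(\ell-1)(\partial\partial'W)^2\big\rangle\Big)+O(\delta^3).
$$

In the last term, the added offers $h,h'$ belong to two different items of the bidder.

Let $I,I'$ be the intervals of $h,h'$, and put $\bar s=\nu-S_{\ell-2}-s$. Write maxima and positive parts as integrals of indicators, for instance $(\nu-S_{\ell-2}-u-u')_+=\int\mathbf 1\{u\le s,\,u'\le\bar s\}\,ds$. This gives $\Delta=\delta^2\lambda^2\mathcal Q(\rho)/32+O(\delta^3)$, with

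$$
\mathcal Q(\rho)=\iint\Big(\mathbb E\,\big|I\cap I'\cap[U,\infty)\big|^2-\big\langle\ell(\ell-1)\,\big|\{s\in I:\bar s\in I',\ s\ge U,\ \bar s\ge U'\}\big|^2\big\rangle\Big)\,d\rho(I)\,d\rho(I').
$$

It is enough to find a finite, compactly supported measure $\rho_0$ on intervals with endpoints in the support of $H$, such that $\mathcal Q(\rho_0)<0$. Indeed, the integrand is continuous in the endpoints. We can therefore approximate $\rho_0$ by finitely many atoms, and replace each endpoint by $H$ conditioned to lie near it. The endpoint law then has a bounded density with respect to that of $H$. Multiplying by a small constant and filling up with degenerate intervals yields a valid $\rho$ with $\mathcal Q(\rho)<0$.

Let $f$ satisfy (3), let $E>0$ be the difference between the two sides, and put $w=f/Q$. In the lattice case, give each cell a mass equal to the value of $w$ on it. Then $\mathcal Q(\rho_0)=-\sigma E$.

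In the interval case, both sides of (3) are continuous in $L^2$, since $Q\ge e^{-\lambda}$. We may thus assume that $w$ is continuous and compactly supported inside the interval. Give $[x,x+\varepsilon]$ the mass $w(x)\,dx$. Then

$$
\rho_0\{I\ni s,s'\}=(\varepsilon-|s-s'|)_+\,(w(s)+o(1)).
$$

Writing each squared length as an integral over $(s,s')$ gives $\mathcal Q(\rho_0)=-\tfrac23\varepsilon^3(E+o(1))$ as $\varepsilon\to0$. This proves Theorem 1. ∎

**Solution for typical cases —** In the ensembles below, the iteration from $U\equiv0$ reduces to a decreasing map $\tau$ of a compact interval. We use a standard fact about the Schwarzian derivative $\tau'''/\tau'-\frac32(\tau''/\tau')^2$ [16].

**Lemma 2.** *Suppose that $\tau'<0$, that $\tau$ has negative Schwarzian, and that $|\tau'|\le1$ at its fixed point. Then every orbit converges.*

*Proof.* Otherwise there is a two-cycle around the fixed point. Then $(\tau\circ\tau)'$ equals one somewhere on each side of that point, and is at most one at the point itself. So it has a positive local minimum. This is impossible, since $\tau\circ\tau$ has negative Schwarzian. ∎

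Put $g(x)=\langle\ell x^{\ell-1}\rangle$. For Poisson$(z)$ bundle sizes, $g(x)=\lambda e^{-z(1-x)}$ with $\lambda=z/\alpha$. For fixed size $K\ge3$, $g(x)=\lambda x^{K-1}$. Both have negative Schwarzian for $x>0$, as does the exponential.

*(i) Constant offers —* Let $\ell$ be Poisson$(z)$, and let every nonempty bid offer $\nu=1$. This is the constant-price ensemble of [1]. On laws supported on $\{0,1\}$, the map $T$ sends $x=\mathbb P(U=0)$ to $\tau(x)=e^{-g(x)}$. Let $q$ be the fixed point of $\tau$, and put

$$
\kappa=|\tau'(q)|=q\,g'(q)=zq\ln(1/q).
$$

The line $\kappa=1$, where this solution loses stability, is the phase boundary of [1].

**Theorem 2.**

*(a) If $\kappa\le1$, the market clears, and $R/M\to\alpha^{-1}(e^{-z(1-q)}-e^{-z})+\varphi(q)$ in probability.*

*(b) If $\kappa>1$ and $\lambda\le2e^{z/3}$, the market has a gap. In particular, for $\alpha\ge0.56$ and every $z$, the market clears if and only if $\kappa\le1$.*

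*(c) Every point of the line $\kappa=1$ has a neighbourhood in which $\kappa>1$ implies a gap.*

*(d) If $z$ is large enough and $\ln(z/2)\le\lambda e^{-z}\le\ln z$, then $\kappa>1$ and yet the market clears. An allocation and prices in $\{0,\frac12,1\}$ with regret $o(M)$ can w.h.p. be found in polynomial time.*

Thus, at fixed large $z$, clearing is lost and regained at least twice as bidders are added. In the window (d) the RS revenue $\mathcal P^*$ is exact, although the window lies in the region where [1] predicts broken symmetry.

Part (a) follows from Lemma 2 and Theorem 1(b). For (b) and (c) it is not enough to examine the solution on $\{0,1\}$. As in satisfiability [17], there are fixed points with fractional fields, and (d) shows that fractional prices can clear the market. We prove that under the hypotheses of (b) or (c) *every* fixed point is unstable.

At a fixed point, $U$ and $H$ have the same support $\mathcal S\subset[0,1]$, which contains $0$ and $1$. If $s,s'\in\mathcal S$ and $s+s'\le1$, then $1-s-s'\in\mathcal S$. Hence $\mathcal S$ is closed under $s\mapsto1-s$ and under nonnegative differences. Being closed, it is either $[0,1]$ or $\{0,1/k,\dots,1\}$ for some $k$. In both cases $f=\mathbf 1_{[0,1]}$ is allowed in (3), which becomes

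$$
\langle\ell(\ell-1)(1-S_{\ell-2})_+\rangle>\int_0^1e^{\Lambda(s)}\,ds. \tag{8}
$$

*Proof of (b).* Let $S$ be a sum of Poisson$(z)$ copies of $U$, so that $\Lambda(s)=\lambda\,\mathbb P(S<1-s)$. Let $X$ be the value of $\Lambda$ at a uniform point of $[0,1)$. Then $X\ge\lambda e^{-z}>0$, and (8) reads

$$
z\,\mathbb EX>\mathbb Ee^X. \tag{9}
$$

If $X$ is constant, then $Q=q$ on $[0,1)$, and (9) says $\kappa>1$. Assume from now on that $X$ is not constant.

We first show that $X\le2$. Put $r(u)=\Lambda(u)/\Lambda(0)$, and take the product of $r$ over the terms of $S$. Jensen's inequality on the event $\{S<1\}$, followed by Mecke's formula, gives

$$
e^{-z\,\mathbb E(1-r(U))}=\mathbb E\prod_jr(U_j)\ \ge\ \frac{\Lambda(0)}{\lambda}\,e^{z\,\mathbb E[r(U)\ln r(U)]}.
$$

So $\lambda\ge\Lambda(0)\exp(z\,\mathbb E\varphi(r(U)))$. The variable $\Lambda(U)=-\ln Q(U)$ is stochastically at most a standard exponential, and $\varphi$ decreases on $[0,1]$. If $\Lambda(0)>2$, it follows that

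$$
\mathbb E\varphi(r(U))\ge\int_0^2\varphi(x/2)e^{-x}dx=1+\int_0^1e^{-2u}\ln u\,du>\frac12-\frac29+\frac1{12}-\frac2{75}>\frac13 .
$$

This contradicts $\lambda\le2e^{z/3}$. Hence $X\le\Lambda(0)\le2$.

Next we derive an identity satisfied by every fixed point. With $H=(1-S)_+$, Mecke's formula gives

$$
\mathbb E[H(1-H)]=\mathbb E[S(1-S)_+]=z\,\mathbb E[U(H-U)_+].
$$

In the unit square of pairs $(s',s)$, the product $H(1-H)$ is the area of $\{s'<H\le s\}$, and $U(H-U)_+$ is the area of $\{s'<U\le s<H\}$. Therefore

$$
\iint_{s'<s}\big(\Lambda(s')-\Lambda(s)\big)=z\iint_{s'<s}\big(Q(s)-Q(s')\big)\Lambda(s).
$$

For an independent copy $X'$ of $X$, this says

$$
\mathbb E|X-X'|=z\,\mathbb E\big[\min(X,X')\,|e^{-X}-e^{-X'}|\big]. \tag{10}
$$

Using (10) to eliminate $z$, and taking a third copy $X''$, we see that (9) is equivalent to

$$
\mathbb E\Big[|X-X'|\,X''-\min(X,X')\,|e^{-X}-e^{-X'}|\,e^{X''}\Big]>0. \tag{11}
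$$

Write the three values in increasing order as $x$, $x+a$, $x+a+b$, so that $x>0$ and $x+a+b\le2$. Summing the integrand over the three choices of $X''$ gives

$$
\Sigma=a\big(2(a+b)-e^{-a}(1-e^{-b})\big)-2x\Big((e^a-1-a)+4\sinh\tfrac a2\sinh\tfrac b2\sinh\tfrac{a+b}2-(e^{-b}-1+b)\Big).
$$

We show that $\Sigma>0$ unless $a=b=0$, using four estimates.

- The first term is at least $2a^2+ab$.
- Since $(2-a)e^a\le2+a$ and $x\le2-a-b$, we have $2x(e^a-1-a)\le2a^2-a^2b$. This is strict for $a>0$.
- Since $\sinh u\le ue^{u^2/6}$ and $e^{1/3}<1.4$, the term with the hyperbolic sines is at most $0.7\,ab(a+b)$.
- On $[0,2]$ we have $e^{-b}-1+b\ge b^2/4$.

These settle the case $b=0$. For $b>0$ they give

$$
\Sigma/b\ \ge\ a+a^2+xb/2-1.4\,ax(a+b).
$$

If $a>0.4$, this is positive because $x(a+b)\le1$. If $a=0$, it equals $xb/2>0$. If $0<a\le0.4$, write it as

$$
a(1-1.4\,ax)+\big(a^2-xb(1.4a-0.5)\big).
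$$

The first part is positive because $ax\le0.64$. The second is nonnegative because $xb\le1$ and $1.4a-0.5\le a^2$.

This proves (11), and Theorem 1(c) gives the gap. The last assertion of (b) follows from $ze^{-z/3}\le3/e<1.12$. ∎

*Proof of (c).* Let the parameters tend to a point of the line, with $\eta=\kappa-1>0$. Let $Q$ be any fixed point. Below, $c$ denotes positive constants that are uniform near the limit point.

Put $q_-=Q(0)$ and $q_+=Q(1^-)$. Then $q_+=\tau(q_-)$, so $q_-\le q\le q_+$. Let $\xi=q-q_-$. A sum of fields is less than one only if no field equals one. Hence $q_-\ge\tau(q_+)=\tau(\tau(q_-))$. On the line, Lemma 2 gives $\tau(\tau(x))>x$ for $x<q$. By continuity, $\xi\to0$.

The law of $U$ has mass at least $\xi$ in $(0,1)$. Consider an item with a single child bid whose only nonzero field lies in $(0,\frac12]$. Its own field lies in $[\frac12,1)$. It follows that $\mathbb P(\frac12\le U<1)\ge c\xi$. Two such fields sum to at least one, so the previous inequality improves to

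$$
q-\xi\ge\tau(\tau(q-\xi))+c\xi^2 .
$$

The second derivative of $\tau\circ\tau$ at $q$ is $\tau''(q)\kappa\eta$, which tends to zero. Thus $\tau(\tau(q-\xi))=q-\kappa^2\xi+o(\xi^2)$, and so $\xi=O(\eta)$.

The law $Q$ is therefore within $O(\eta)$, in total variation, of the solution on $\{0,1\}$. Put $m=\int_0^1(Q-q)$. Expanding around that solution gives

$$
\mathbb E(1-S_j)_+=q^j+jq^{j-1}m+O(j^2\eta^2).
$$

Hence $\int_0^1\Lambda=g(q)+g'(q)m+O(\eta^2)$. From $\Lambda=-\ln Q$ we also have $\int_0^1\Lambda=g(q)-m/q+O(\eta^2)$. So $m=O(\eta^2)$. The left side of (8) minus the right side is then

$$
g'(q)-1/q+O(\eta^2)=\eta/q+O(\eta^2)>0,
$$

and Theorem 1(c) applies. ∎

*Proof of (d).* Put $\lambda_1=\lambda e^{-z}$, $\zeta=ze^{-\lambda_1}\in[1,2]$ and $d=\lambda_1\zeta$. Both $\lambda_1$ and $d$ are large.

The number $t=\ln(1/q)$ satisfies $t=\lambda_1e^{zq}$. If $\kappa=zqt\le1$, then $zq\le1/\lambda_1$, so $t\le\lambda_1+2$. This gives $\kappa\ge\lambda_1\zeta e^{-2}>1$, a contradiction. Hence $\kappa>1$.

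Sell every item that has a single-item bid to one such bidder, at price one. The other bids containing these items lose without regret. There remain $M_1\sim Me^{-\lambda_1}$ items. They carry a Poisson family of bids, with asymptotically $\lambda_1\zeta^{k-1}/k!$ bids of size $k\ge2$ per item. The two-item bids, which we call *pairs*, form a random graph of mean degree $d$. We will price most items at $\frac12$ and sell them in pairs, after isolating the items that lie in few pairs.

Call two remaining items adjacent if they share a remaining bid. A *seed* is an item in fewer than $d/2$ pairs. Start with each seed as a cluster. As long as two clusters are within distance four, merge a closest two, together with the items of a shortest path between them, as in bootstrap percolation [18]. Each final cluster is connected, and at least a quarter of its items are seeds.

A connected set of $m$ items can be grown by steps, each of which uses a new bid to attach $r\ge1$ new items to an old one. The mean number of such steps available at an item is at most $\lambda_1e^\zeta\zeta^r/r!+o(1)\le Cd$, and there are at most $C^m$ growth patterns. Given the bids used, any $\lceil m/4\rceil$ specified items are all seeds with probability at most $e^{-cdm}$. This is Chernoff's bound for the pairs joining them to other items. The expected number of clusters of size $m$ is therefore at most $M_1(Cde^{-cd})^m$, with absolute constants $C,c$.

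Call a cluster *regular* if the bids containing an item within distance two of it form a forest in the factor graph. Large clusters are rare by the last bound, and the expected number of cycles of any fixed length is bounded. Hence only $o(M)$ items and bids lie within distance two of irregular clusters.

Put price $\frac12$ on every remaining item outside the regular clusters, and reject the bids meeting irregular clusters. Distinct clusters are at distance more than four. So a bid meets at most one cluster, and an item outside the clusters lies in at most one bid that meets a regular cluster.

For each regular cluster, take the bids meeting it and subtract from each offer the price of its outside items. This defines an auction on a forest, with offers in $\frac12\mathbb Z$. Its incidence matrix is totally unimodular. It therefore has an exact equilibrium with prices in $\{0,\frac12,1\}$, which we adopt.

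Let $W$ be the set of items outside all clusters that are still unsold. Bids avoiding the clusters cost at least one, and pairs among them cost exactly one. It remains to match all but $o(M)$ items of $W$ by pairs.

A pair from $a\in W$ to an item outside $W$ starts a path of length at most two from $a$ to a cluster. Two such pairs would lead to the same cluster and close a cycle. So, apart from $e_0=o(M)$ exceptional items near irregular clusters, each item of $W$ lies in at least $d/3$ pairs inside $W$.

Put $\gamma=10^{-3}$. For large $d$, Chernoff and union bounds show that w.h.p. the following hold.

- Every set $Z$ of at most $\gamma M_1$ items contains at most $d|Z|/100$ pairs.
- Any two disjoint sets of at least $\gamma M_1/10$ items are joined by a pair.

Suppose that deleting a set $Y$ from the pair graph on $W$ leaves at least $|Y|+2e_0+2$ components. Let $Z$ be the union of all these components but a largest one. Then $|Z|>|Y|+2e_0$, so $Z\cup Y$ contains at least $d|Z|/12\ge d|Z\cup Y|/24$ pairs. The first property gives $|Z|>\gamma M_1/2$. The components can then be split into two groups, each with at least $\gamma M_1/10$ items. This contradicts the second property.

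By the Tutte–Berge formula, a maximum matching misses at most $2e_0+1$ items of $W$. The total regret is $o(M)$, and every step takes polynomial time. ∎

*(ii) Exponential offers —* Now let nonempty bids make standard exponential offers, independent of $\ell$. Here the two criteria of Theorem 1 meet at all parameter values. Put $m_j(t)=\int_0^1u^je^{-tu}\,du$.

**Theorem 3.** *Let the bundle size be Poissonian, or fixed and at least three. Let $t$ be the unique solution of $t=g(m_0(t))$. With exponential offers, the market clears if*

$$
g'(m_0(t))\,m_1(t)\le1, \tag{12}
$$

*and has a gap otherwise.*

*Proof.* By lack of memory, $\Lambda(s)=g(\mathbb Ee^{-U})\,e^{-s}$ for every $Q$. For $Q(s)=\exp(-te^{-s})$ we have $\mathbb Ee^{-U}=m_0(t)$. So $T$ reduces to the decreasing map $\tau=g\circ m_0$. It has a unique fixed point, which must be the minimizer of $\mathcal P$. The left side of (12) is $|\tau'|$ at this point.

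We have $m_j(t)=j!\,t^{-j-1}\,\mathbb P(\mathrm{Poisson}(t)>j)$, and Poisson tails are log-concave in $j$. Hence $m_1m_3\le\frac32m_2^2$, which says that $m_0$ has nonpositive Schwarzian. Thus $\tau$ has negative Schwarzian. If (12) holds, Lemma 2 and Theorem 1(b) give clearing.

Otherwise take $f(s)=Q(s)e^{-s}$ on $[0,\infty)$, the support of $H$. The two sides of (3) are $g'(m_0)m_1^2$ and $m_1$. Theorem 1(c) gives the gap. ∎

For fixed size $K$, condition (12) reads $t/(e^t-1)\ge(K-2)/(K-1)$, with $\lambda=t/m_0(t)^{K-1}$. There is then a single threshold. For bundles of three items it lies at $\lambda\approx3.88$ bids per item.

*(iii) Other ensembles —* The proofs of clearing in Theorem 2(a), of the support property and of Theorem 2(c) apply unchanged to $g(x)=\lambda x^{K-1}$ with $K\ge3$. In this case $\kappa=1$ at $\lambda=e/(K-1)$. With constant offers and $K$ items per bid, the market thus clears for $\lambda\le e/(K-1)$ and has a gap on an interval immediately above.

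Theorem 1 also covers the linear offers $\nu=\ell$ of [1], and every nonnegative weighting of revenue against the number of satisfied bidders. We have not located the threshold in those cases.

We finally return to the algorithmic question raised in [1].

**Corollary.** *Suppose the market has a gap. Then w.h.p. every branch-and-bound tree that branches on the variables $x_i$ and proves optimality by LP bounds has $e^{\Omega(M)}$ leaves.*

*Proof.* Call a branching *free* if its bid does not conflict with those already accepted. At any other branching, the rejecting child has the same LP as its parent. Follow such children, and make arbitrary choices at a set $J$ of at most $\varepsilon M$ free branchings.

Start from an optimal solution of the original LP. Remove the bids of $J$ and all bids meeting an accepted one, and then insert the accepted bids. The total load removed is at most $\sum_{i\in J}(1+\ell_i)$. Both $\sum_i(1+\ell_i)^2$ and $\sum_i\nu_i^2$ are $O(M)$ w.h.p. Two applications of Cauchy–Schwarz therefore bound the loss in value by $O(\varepsilon^{1/4}M)$.

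For small $\varepsilon$, the LP value at the node still exceeds $R$, so the node is not a leaf. The tree thus has at least $2^{\lfloor\varepsilon M\rfloor}$ leaves. ∎

In summary, item prices can clear a sparse random auction only where the RS revenue is exact and its optimal solution is stable. For the constant and exponential offers treated above, this locates a sharp transition, beyond which prices fail and LP-based search is exponential. The region $\lambda>2e^{z/3}$ of the constant-offer diagram is only partly mapped by Theorem 2. It is natural to ask whether it contains further clearing phases, with prices in multiples of $1/k$ for each $k\ge3$.

---

[1] T. Galla, M. Leone, M. Marsili, M. Sellitto, M. Weigt and R. Zecchina, Phys. Rev. Lett. **97**, 128701 (2006); arXiv:cond-mat/0605623.

[2] A. S. Kelso and V. P. Crawford, Econometrica **50**, 1483 (1982).

[3] E. M. Azevedo, E. G. Weyl and A. White, Theor. Econ. **8**, 281 (2013).

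[4] S. Bikhchandani and J. W. Mamer, J. Econ. Theory **74**, 385 (1997).

[5] R. M. Karp and M. Sipser, Proc. 22nd FOCS, 364 (1981).

[6] D. Gamarnik, T. Nowicki and G. Swirszcz, Random Struct. Algorithms **28**, 76 (2006).

[7] S. Sanghavi, D. Shah and A. S. Willsky, IEEE Trans. Inf. Theory **55**, 4822 (2009).

[8] C. Lucibello and F. Ricci-Tersenghi, arXiv:1311.3254.

[9] S. Takabe and K. Hukushima, Phys. Rev. E **93**, 053308 (2016).

[10] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[11] OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026); D. Panchenko, arXiv:2610.39545.

[12] J. R. L. de Almeida and D. J. Thouless, J. Phys. A **11**, 983 (1978).

[13] D. Aldous, Random Struct. Algorithms **18**, 381 (2001).

[14] J. Salez, arXiv:1404.6647.

[15] M. Aizenman and P. Contucci, J. Stat. Phys. **92**, 765 (1998).

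[16] D. Singer, SIAM J. Appl. Math. **35**, 260 (1978).

[17] R. Monasson and R. Zecchina, Phys. Rev. E **56**, 1357 (1997).

[18] M. Aizenman and J. L. Lebowitz, J. Phys. A **21**, 3801 (1988).
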